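# Distinguishing Trees by Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scene of a partial walk in an edge-colored undirected graph is the string of colors that it reads. We ask when two trees have the same scenes. If one of them is a linear chain, or has no two adjacent edges of the same color, this can be decided in polynomial time, and any difference shows up on a string of at most quadratic length. We prove that for trees with three leaves and two colors the problem is PSPACE-complete, even if one tree is obtained from the other by shortening a leg. Two such trees with at most $n$ edges can have different scenes and yet agree on all strings of length up to $2^{n^c}$, for a constant $c>0$. We also show that, given a two-colored tree with three leaves and $n$ edges, the size of the smallest tree with exactly the same scenes is PSPACE-hard to approximate within $n^{1-\varepsilon}$, for every fixed $0<\varepsilon<1$.

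## 1. Introduction

Aslam and Rivest [1] and Raghavan [13] showed that the smallest linear chain consistent with the colors seen on a walk can be found in polynomial time. Pratt-Hartmann [12] proved a related uniqueness theorem for chains with labeled vertices. Maruyama [8] (see also [10]) solved the problem for trees by folding adjacent edges of the same color until the tree is irreducible. He also proved that inferring the smallest tree or chain from several partial walks is NP-complete. For trees of degree at most three, inference from a single walk is already NP-complete [9].

These results concern fitting a tree to observations. This paper considers what the observations can reveal. *Can two given trees be told apart by walking on them, and how long must the walk be?* We have not found this question in the literature.

For the trees that the inference algorithms produce, the answer is simple. If one of the two trees is a chain or is irreducible, they have the same scenes exactly when each has a homomorphism to the other. If their scenes differ, a string of at most quadratic length distinguishes them (Theorem 1).

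A single vertex of degree three changes the answer. For two-colored trees with three leaves, the problem is PSPACE-complete (Theorem 2), and the shortest distinguishing string can have length $2^{n^{\Omega(1)}}$ (Theorem 3). Neither the number of leaves nor the number of colors can be lowered. Further, the size of the smallest tree with exactly the scenes of such a tree is PSPACE-hard to approximate within $n^{1-\varepsilon}$ (Theorem 4). In contrast, the smallest tree with *at least* these scenes is found by folding [8].

The closest earlier results concern general nondeterministic automata. Their equivalence problem is PSPACE-complete [11], and their minimum size is hard to approximate [4]. Theorems 2 and 4 give such hardness when the transitions are symmetric, all states are initial and final, and the state graph is a tree with three leaves. Kutrib, Malcher and Schneider [7] studied the state complexity of automata with undirected state graphs. Hell, Nešetřil and Zhu [5] found oriented trees with three leaves for which the homomorphism problem is NP-complete. There the input is an arbitrary digraph; homomorphisms between two trees are easy to decide.

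We borrow two ideas from the theory of homomorphisms. Lemma 2 is an edge-colored form of the path duality of Hell and Zhu [6]. The coding of sets by zigzag paths in Section 4.3 comes from [2, 3].

Section 2 fixes the notation. Section 3 treats chains and irreducible trees. Section 4 gives the construction for three leaves, and Section 5 applies it to the smallest equivalent tree.

## 2. Preliminaries

Graphs are finite and undirected, have at least one edge, and are edge-colored unless stated otherwise. The number of edges of $G$ is $|G|$. A *path* has no repeated vertex. A *linear chain* is a tree with two leaves, and a *tripod* is a tree with three leaves. The *legs* of a tripod are the paths from its vertex of degree three to its leaves. A tree is *irreducible* if no two adjacent edges have the same color. These are the normal forms for the edge-folding of [8].

A *partial walk* is a sequence $w(0),\dots,w(t)$ of vertices in which consecutive vertices are adjacent. Its *scene* is the string of colors of the traversed edges. A *realization* of a string is a partial walk with that scene, and a realization of $w$ is a realization of its scene. We write $L(G)$ for the set of scenes of all partial walks in $G$.

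A *homomorphism* maps vertices to vertices so that edges go to edges of the same color. We write $G\to H$ if one exists. Clearly $G\to H$ implies $L(G)\subseteq L(H)$. If $G$ is a tree, then $G\to H$ can be decided in polynomial time by dynamic programming from the leaves.

A graph $G$ can be read as a nondeterministic finite automaton (NFA) accepting $L(G)$. We use the following classical result.

**Proposition 1** (Meyer and Stockmeyer [11]). *Deciding whether an NFA accepts all strings is PSPACE-complete. Equivalence of NFAs is in PSPACE.*

## 3. Linear Chains and Irreducible Trees

**Example 1.** The chains with labels `ab` and `abba` have the same scenes. The chains with labels `abc` and `abbbc` do not, although the second folds to the first: the string `abc` is not a scene of the second.

**Definition.** Let $\Gamma$ be a class of trees.

**SAME**($\Gamma$) (Same Scenes)
INSTANCE: Trees $S,T\in\Gamma$.
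QUESTION: Is $L(S)=L(T)$?

**Theorem 1.** *Let $S$ and $T$ be trees, at least one of which is a linear chain or is irreducible. If $S\not\to T$, then $L(S)\setminus L(T)$ contains a string of length $O(|S||T|)$. Hence $L(S)\subseteq L(T)$ if and only if $S\to T$, and both inclusion and equality are decidable in polynomial time.*

The first lemma is a form of the folding argument of [8].

**Lemma 1.** *Let $w$ traverse every edge of a tree $G$, and let $w'$ realize $w$ in an irreducible tree $H$. Then $w(i)\mapsto w'(i)$ defines a homomorphism from $G$ to $H$.*

*Proof.* If $w(i)=w(j)$, the scene between times $i$ and $j$ can be erased by repeatedly deleting two equal consecutive colors, because $G$ is a tree. In $H$, two consecutive steps of the same color go along one edge and back. Thus $w'(i)=w'(j)$, and the map is well defined. It preserves edges and colors. □

**Lemma 2.** *Theorem 1 holds if $T$ is a linear chain.*

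*Proof.* Number the vertices of $T$ as $0,1,\dots,|T|$ along the chain. Fix one of the two maps $p:V(S)\to\{0,1\}$ that give different values to adjacent vertices. Call a realization $w'$ of $w$ *$p$-consistent* if $w'(t)\equiv p(w(t))\pmod 2$ for all $t$.

Consider the pairs $(u,i)\in V(S)\times V(T)$ with $i\equiv p(u)$. The pairs $(u,p(u))$ are *initial*. For a pair $(u,i)$ and an edge $\{u,u'\}$, take the least $j'$ such that $T$ has an edge $\{j,j'\}$ of the same color with $j\ge i$ and $j\equiv i$. Then $(u',j')$ is a *successor* of $(u,i)$. If there is no such $j'$, the pair $(u,i)$ is *stuck*.

A sequence of successors from an initial pair describes a partial walk in $S$. By induction, its second coordinates are lower bounds for the positions of every $p$-consistent realization. So if a stuck pair is reachable, some partial walk of length at most $|V(S)||V(T)|$ has no $p$-consistent realization.

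Suppose that no stuck pair is reachable. Let $h(u)$ be the largest $i$ such that $(u,i)$ is reachable. The ends of an edge $\{u,u'\}$ have values of different parity, say $h(u)>h(u')$. The successor of $(u,h(u))$ gives an edge $\{j,j'\}$ of the same color with $j\ge h(u)>h(u')\ge j'$. Hence $j=h(u)$ and $j'=h(u')$, so $h$ is a homomorphism.

Thus, if $S\not\to T$, we obtain a partial walk for each of the two maps $p$. Joining them by a path in $S$ gives a partial walk of length $O(|S||T|)$ with no realization. □

**Lemma 3.** *Theorem 1 holds if $S$ is irreducible.*

*Proof.* Let $\ell=2|S|$, and let $w$ be a depth-first tour of $S$ repeated $|V(T)|$ times. Any $\ell$ consecutive steps of $w$ traverse each edge once in each direction. Suppose that $w'$ realizes $w$ in $T$. We show that $S\to T$.

By the pigeonhole principle, there is an interval $[i,j]$ with $j-i\ge\ell$ and $w'(i)=w'(j)$. Take a shortest one. Call $[t,t']$ an *excursion* if $t'$ is the first return of $w'$ to $w'(t)$. Since $T$ is a tree, $t'-t$ is then even and $w'(t+1)=w'(t'-1)$. The interval $[i,j]$ splits into excursions. Each has length at most $\ell$, since otherwise $[t+1,t'-1]$ would contradict the choice of $[i,j]$.

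A *branch* at a vertex consists of one incident edge and everything beyond it. We claim that during an excursion $[t,t']$ of length at most $\ell$, the walk $w$ tours exactly one branch at $w(t)$, and that this branch has a homomorphism to $T$ with $w(t)\mapsto w'(t)$.

By Lemma 1, applied to the subtree covered by $w'$, we have $w(t')=w(t)$ and $w(t'-1)=w(t+1)$. The first and last steps therefore use one edge in opposite directions, and no step between them uses it. This proves the first assertion. The interval $[t+1,t'-1]$ splits into shorter excursions. By induction they give homomorphisms of all the branches leading onward from $w(t+1)$, each with $w(t+1)\mapsto w'(t+1)$. These combine to prove the second assertion.

Since $j-i\ge \ell$, the excursions forming $[i,j]$ tour all branches at $w(i)$. Choosing one homomorphism for each branch gives $S\to T$. □

*Proof of Theorem 1.* If $S$ is a chain, a realization of its label is a homomorphism. If $T$ is irreducible, apply Lemma 1 to a depth-first tour of $S$. The other cases are Lemmas 2 and 3. □

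## 4. Trees with Three Leaves

Let $\Gamma_{\rm tri}$ be the class of tripods over a fixed alphabet of two colors. This section proves the following two theorems.

**Theorem 2.** **SAME**($\Gamma_{\rm tri}$) *is PSPACE-complete, even if $T$ is obtained from $S$ by shortening one leg.*

**Theorem 3.** *There is a constant $c>0$ such that, for infinitely many $n$, some $S,T\in\Gamma_{\rm tri}$ with at most $n$ edges satisfy $L(S)\ne L(T)$ and have the same scenes of length at most $2^{n^c}$.*

Let $\mathcal A$ be an NFA with letters $1,\dots,k$. Only nonempty words will matter, so we may assume that no state is both initial and final. To arrange this, replace the set of initial states by one new nonfinal state having all their outgoing transitions. We construct tripods $T\subseteq S$ that have the same scenes if and only if $\mathcal A$ accepts every nonempty word.

The construction has three steps. First we express acceptance as a problem of lifting partial walks on a tripod to sequences of sets. Next we represent these sets by disjoint paths in a second tripod, whose third leg serves as a railway siding for changing their order. Finally we encode everything with two colors.

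### 4.1. Lifting Partial Walks

Add to $\mathcal A$ two initial states $g,s$ and two final states $h,f$, all without transitions. Let $I$ and $F$ be the resulting disjoint sets of initial and final states.

Each state $q$ has two *ports* $q^-$ and $q^+$. For $1\le i\le k$, the *links of index $i$* are the pairs $\{q^-,r^+\}$ for the transitions from $q$ to $r$ on letter $i$, together with the five pairs
$$\{s^-,s^+\},\quad \{f^-,f^+\},\quad \{s^-,f^-\},\quad \{s^+,f^+\},\quad \{s^+,f^-\}.$$
Note that $\{s^-,f^+\}$ is not a link.

For each $i$ and each link of index $i$, create two new elements of index $i$, called its *ends*. There is one end for each port of the link, and it inherits the state and sign of that port. Let $X$ consist of all ends and all states, and put $N=|X|$. States have index $0$.

Let $C$ be the uncolored tripod with center $o$ and legs
$$o,l_1,l_2,l_3;\qquad o,r_1,r_2,r_3;\qquad o,a_0,a_1,\dots,a_{2k}.$$
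To each vertex $v$ we assign a family $\pi(v)$ of disjoint nonempty subsets of $X$, called *blocks*. The family $\pi(o)$ consists of all singletons. Along each leg, a family arises from the preceding one as follows.

- At $l_1$, merge each state $q$ with all its negative ends into a block $[q]^-$. At $l_2$, delete the positive ends. At $l_3$, merge the blocks $[q]^-$ with $q\in I$ into a block $B_I$.
- At $r_1$, merge each state $q$ with all its positive ends into a block $[q]^+$. At $r_2$, delete the negative ends. At $r_3$, merge the blocks $[q]^+$ with $q\in F$ into a block $B_F$.
- At $a_0$, merge $g$ with $h$. For $1\le i\le k$, merge at $a_{2i-1}$ the two ends of each link of index $i$, and delete at $a_{2i}$ all blocks whose elements have index $i-1$.

For any two adjacent vertices, one of them has each of its blocks contained in a block of the other.

A *lift* of a partial walk $v_0,\dots,v_t$ in $C$ is a sequence of blocks $B_j\in\pi(v_j)$ in which consecutive blocks intersect. Suppose that $v_0,v_t\in\{l_3,r_3\}$. The lift is *anchored* if, at both endpoints, it has $B_I$ over $l_3$ and $B_F$ over $r_3$.

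**Lemma 4.**

(a) *If $\mathcal A$ rejects a nonempty word, then some partial walk $\omega$ from $l_3$ to $r_3$ has no anchored lift. It visits $a_1$, and it visits $l_3,r_3$ only at its endpoints.*

(b) *Suppose that $\mathcal A$ accepts all nonempty words of length at most $\ell$. Then every partial walk of length at most $\ell$ that visits $a_0$ and has both endpoints in $\{l_3,r_3\}$ has an anchored lift.*

*Proof.* (a) Let $i_1\cdots i_t$ be rejected, with $t\ge1$. Let $\omega$ follow shortest paths through
$$l_3,\ \ l_2,a_{2i_1},r_2,\ \ l_2,a_{2i_2},r_2,\ \ \dots,\ \ l_2,a_{2i_t},r_2,\ \ r_3.$$

Consider a lift of a part $l_2,\dots,a_{2i},\dots,r_2$, from $[q]^-$ to $[r]^+$. Over the two visits to $o$ it has singletons contained in $[q]^-$ and $[r]^+$, respectively. Along the third leg, blocks are only merged or deleted. Hence both singletons lie in the block over $a_{2i}$. No state is present there, so they are a negative end and a positive end. They must be the two ends of a link $\{q^-,r^+\}$ of index $i$.

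A lift of a part from $r_2$ to $l_2$ passes through a singleton over $o$, and so keeps its state.

An anchored lift of $\omega$ would therefore give states $q_0\in I,q_1,\dots,q_t\in F$ such that $\{q_{j-1}^-,q_j^+\}$ is a link of index $i_j$. The state $g$ has no links. If $q_0=s$, then all $q_j$ equal $s\notin F$. Otherwise the states form an accepting run of $\mathcal A$, a contradiction.

(b) Cut the walk at its visits to $l_2$ and $r_2$. A part avoiding $l_3$ and $r_3$ is a *trip*. Its *type* $(\sigma,\tau)$ records where it starts and ends, with $-$ for $l_2$ and $+$ for $r_2$. Its *index* is the largest $i$ such that it visits $a_{2i}$, or $0$ if there is none. All elements of index $i$ are present at every interior vertex of a trip of index $i$.

Outside the trips of positive index, a lift can *hold* any state $q$ by taking the block containing $q$. Consider a trip of type $(\sigma,\tau)$ and index $i\ge1$. If $\{q^\sigma,r^\tau\}$ is a link of index $i$, a lift can go from $[q]^\sigma$ to $[r]^\tau$. It follows one end until a visit to $a_{2i}$, and the other end afterwards. If $\sigma=\tau$, it can also keep $s$ or $f$ by following a single end.

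Thus each of $s$ and $f$ can be held through every trip. This settles walks from $l_3$ to $l_3$ and from $r_3$ to $r_3$. After reversal, it remains to treat a walk from $l_3$ to $r_3$. There are three cases.

1. All trips have index $0$. Hold $g$ until a visit to $a_0$, and $h$ afterwards.
2. Some trip of positive index has type other than $(-,+)$. Hold $s$ before it, use a link from $s$ to $f$ on it, and hold $f$ afterwards.
3. There are trips of positive index, and all have type $(-,+)$. Their indices spell a nonempty word of length at most $\ell$. Follow an accepting run on this word. □

### 4.2. Representing Blocks by Paths

We construct an uncolored tripod $D$, whose vertices are called *stages*, and a map $\varphi:V(D)\to V(C)$. Contracting the edges whose endpoints have the same image will turn $D$ into $C$. Each stage $x$ will have a positive integer $d(x)$.

From $D$ we obtain an uncolored tripod $S_0$. Replace each edge $\{x,x'\}$ by a path with $2d(x)+2d(x')$ edges. Its vertex at distance $2d(x)$ from $x$ is the *junction* of $x$ and $x'$. The *region* $R(x)$ is the union of the paths from $x$ to its junctions.

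The tripod $D$ will have leaves named $l_3$ and $r_3$. To complete $S_0$, attach to each of them a path with $6N+2$ edges. These are the *left* and *right yards*. Counting outward, the even-numbered edges of a yard are its *slots*. In this order, each yard has one *gate*, $N$ *near* slots, $N$ *far* slots and $N$ *depot* slots.

We identify subgraphs with their edge sets, and call two of them *apart* if they have no common vertex.

A stage $x$ specifies, for each block $B\in\pi(\varphi(x))$, a path $K_x(B)$ with at least one edge. We call it the *car* of $B$. Write $x\preceq x'$ if every block $B$ of $x$ lies in a block $B'$ of $x'$ with $K_x(B)\subseteq K_{x'}(B')$. We shall ensure:

**(A)** Adjacent stages are comparable under $\preceq$.

A *move* of a car from an edge $e$ to an edge $e'$ consists of two new stages, with blocks and other cars unchanged. In the first, the car is the smallest path containing $e$ and $e'$. In the second, it is $e'$. Moves respect (A).

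**Inner stages.** Place the elements of $X$ in distinct near slots, filling each yard from the inside. The elements belonging to a state $q$ are consecutive: first its negative ends, then $q$, then its positive ends. The left yard receives the states of $I$, beginning with $g$. The right yard receives the states of $F$, beginning with $h$, and then all remaining states.

There are seven *central* stages $o,l_1,l_2,l_3,r_1,r_2,r_3$. They are joined as in $C$, and $\varphi$ preserves their names. At these stages, the car of a block is the smallest path containing the slots of its elements. There are two exceptions: the car of $B_I$ at stage $l_3$ is prolonged to the vertex $l_3$, and the car of $B_F$ at stage $r_3$ is prolonged to $r_3$. By the chosen order, the cars of each stage are pairwise apart, and (A) holds.

The third leg of $D$ begins with $N$ moves. In each yard, starting with the outermost car, move the car in the $j$th near slot to the $j$th far slot. No move meets another car. These stages have image $o$. Let $z$ be the last one.

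The stages defined so far are *inner*, and we give them $d(x)=3N+1$. Let $T_0$ be the tripod formed by the yards and the regions of the inner stages. All cars will lie in $T_0$.

For an inner stage $x$, let $M(x)$ be the union of $R(x)$ and the cars of $x$. The *closure* of a set $K$ of edges of $T_0$ is
$$\overline K=K\cup\bigcup\{M(x): x\text{ is inner and }K\text{ contains an edge of }R(x)\}.$$
Call $K$ *closed* if $\overline K=K$. Every closure is closed, since cars of inner stages lie in the yards. Closures are needed because $T$ will be a subtree of $S$: whatever can be read in $R(x)$ will also be readable on the cars of $x$.

The closure of a car is called a *zone*. Our second requirement is:

**(B)** The zones of each stage are pairwise apart.

It holds for inner stages, where zones and cars coincide.

**Lemma 5.** *Suppose that two stages have the same blocks and satisfy (B), and that each of their cars contains a slot. Then one can compute in polynomial time a sequence of stages with these blocks that joins them and satisfies (A) and (B). In its second stage every car is a slot.*

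*Proof.* In the first step shrink each car to a slot, and in the last step do the reverse. It remains to connect two placements of at most $N$ cars in slots. We use three facts, all immediate from the construction.

1. Cars of inner stages are apart from the depot slots.
2. They are apart from the left gate except at stage $l_3$, and from the right gate except at stage $r_3$.
3. $M(z)$ is apart from $M(x)$ for every central stage $x$.

A car may move within a yard if it meets no other car. By fact 1, it may also move from gate to gate when all other cars are in depot slots. Each yard has enough depot slots for all cars. Hence these moves connect any two placements having the same left-to-right order.

To exchange two neighbors in this order, put them in the two gates and put all other cars in depot slots. Then make three moves.

- Move the car in the left gate to an edge of $R(z)$. Facts 1 and 2 give (B). The zone of this car is now $M(z)$.
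- Move the other car from the right gate to the left gate. Facts 1 and 3 give (B).
- Move the first car to the right gate. Facts 1 and 2 again give (B).

At most $N^2$ exchanges produce any order, and each needs polynomially many moves. □

**Outer stages.** The stage following $z$ is called $y$, and $\varphi(y)=a_0$. The car of $\{g,h\}$ is the smallest path containing the first far slot of each yard. The other cars are as at $z$. Thus $z\preceq y$. The zone of $\{g,h\}$ is the union of its car and the central regions, so (B) holds.

For each edge $\{a_j,a_{j+1}\}$ of $C$, order $X$ so that every block of $\pi(a_j)$ and of $\pi(a_{j+1})$ is consecutive. This is possible because the blocks of one family lie in blocks of the other. Place $X$ in this order in the left depot slots, and give each block the smallest path containing its slots. We obtain two comparable stages satisfying (B), with images $a_j$ and $a_{j+1}$. Make them adjacent.

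Use Lemma 5 to join $y$ to the first of these pairs, and each pair to the next. This completes $D$. The stages from $y$ onward are *outer*. Put $d(x)=|T_0|$ for them. Everything below also holds if $d(y)$ is made larger.

Define $Y(x)=R(x)$ for inner stages, $Y(y)=R(z)$, and $Y(x)=\emptyset$ for the other stages. For every stage let
$$M(x)=Y(x)\cup\bigcup_B\overline{K_x(B)}.$$
This agrees with the earlier definition for inner stages. Every $M(x)$ is closed. For $x=y$, this follows from $z\preceq y$.

### 4.3. Encoding with Two Colors

The *name* of an edge of $R(x)$ is $x$. A yard edge $e$ is its own name, and we put $M(e)=\{e\}$. Give each edge $e$ of $S_0$ a *label*, which is a set of names:
$$A(e)=\begin{cases}\{x: e\in M(x)\}&\text{if }e\in T_0,\\ \{\text{the name of }e\}&\text{otherwise.}\end{cases}$$
The label of an edge always contains its name. For an edge $e$ of $S_0$ with name $x$ and an edge $e'$ of $T_0$,
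$$A(e)\subseteq A(e')\iff e'\in M(x).\tag{1}$$
The forward implication follows from $x\in A(e)$. The converse is clear if $e\notin T_0$. If $e\in T_0$ and $x'\in A(e)$, then the closed set $M(x')$ contains $e$. It therefore contains $M(x)$ and hence $e'$, so $x'\in A(e')$.

Number the names $1,\dots,m$. For a set $A$ of names, define a chain $Z_A$ whose vertices have integer *levels*. It starts at level $0$ and takes one step up. For $i=1,\dots,m$, it then takes the steps

- up, up, if $i\in A$;
- up, down, up, up, if $i\notin A$.

A last step up ends at the even level $H=2m+2$. Only its endpoints have levels $0$ and $H$. An edge between levels $j$ and $j+1$ has color $j\bmod 2$. We have
$$Z_A\text{ has a level-preserving homomorphism to }Z_{A'}\iff A\subseteq A'.\tag{2}$$
If $A\subseteq A'$, fold the extra zigzags. If $i\in A\setminus A'$, then $Z_A$ climbs from level $2i-2$ to level $2i+1$ in three steps, which is impossible in $Z_{A'}$.

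Call a vertex of $S_0$ *bottom* if its distance from $o$ is even, and *top* otherwise. All stages and junctions are bottom vertices. Replace every edge $e$ by $Z_{A(e)}$, with level $0$ at its bottom endpoint. This turns $S_0$ and $T_0$ into tripods $S,T\in\Gamma_{\rm tri}$. They are computed in polynomial time, and $T$ arises from $S$ by shortening one leg. Let $R^*(x)$ be the part of $S$ that replaces $R(x)$.

For a nonempty sequence $\alpha=A_1,\dots,A_t$ of labels, let $code(\alpha)$ be the string read by traversing $Z_{A_1}$ downward, $Z_{A_2}$ upward, and so on alternately.

**Lemma 6.** *If $code(\alpha)\in L(S)$, then $S_0$ has a partial walk that starts at a top vertex and traverses edges $e_1,\dots,e_t$ with $A_j\subseteq A(e_j)$. The same holds for $T$ and $T_0$.*

*Proof.* A step from level $j$ goes up exactly when its color is $j\bmod2$. Hence two level sequences with the same scene have either a constant difference or a constant odd sum.

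Compare the sequence defining $code(\alpha)$ with that of a realization. Both lie in $[0,H]$, and the first attains $0$ and $H$. A constant sum would equal $H$, which is even. A constant difference must be $0$. So the sequences are equal.

The vertices at levels $0$ and $H$ are exactly those of $S_0$. Each $Z_{A_j}$ is therefore mapped into a single chain $Z_{A(e_j)}$, preserving levels. Apply (2). □

### 4.4. Correctness

Suppose first that $\mathcal A$ rejects a nonempty word. Take $\omega$ from Lemma 4(a). Choose a partial walk $x_0,\dots,x_t$ in $D$ whose image under $\varphi$ is $\omega$, after consecutive repetitions are removed.

**Lemma 7.** *No partial walk in $T_0$ from $l_3$ to $r_3$ is a concatenation of nonempty partial walks $W_0,\dots,W_t$ with $W_j$ contained in $M(x_j)$.*

*Proof.* Let $x$ and $x'$ be equal or adjacent stages. We make two observations.

*If the zone of $B$ at $x$ meets the zone of $B'$ at $x'$, then $B\cap B'\ne\emptyset$.* By (A), assume $x\preceq x'$. The zone of $B$ lies in the zone of the block of $x'$ containing $B$. By (B), that block is $B'$.

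*The set $Y(x)$ is apart from all zones of $x'$, unless $x=x'\in\{l_3,r_3\}$.* If both stages are inner, the zones lie in the yards. The regions meet the yards only at $l_3$ and $r_3$, and among inner stages these vertices lie on cars only at the stages of the same name. In the remaining cases with $Y(x)\ne\emptyset$, we have $Y(x)=R(z)$, and $x'$ is $z$, $y$ or the successor of $y$. The zones of these three stages lie in the yards and the central regions, which are apart from $R(z)$.

Suppose that $W_0,\dots,W_t$ exist. For $0<j<t$, the walk $W_j$ lies either in $Y(x_j)$ or in one zone of $x_j$. Consecutive walks share a vertex, so the same alternative holds for all these $j$. Since $\omega$ visits $a_1$, some $Y(x_j)$ is empty. Thus each of these $W_j$ lies in the zone of a block $B_j$.

The walk $W_0$ stays in the component of $M(l_3)$ containing the vertex $l_3$. This component is $R(l_3)\cup K_{l_3}(B_I)$. The last vertex of $W_0$ lies in a zone of $x_1$, so it is not in $R(l_3)$ and must lie on the car of $B_I$. Likewise, the first vertex of $W_t$ lies on the car of $B_F$.

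By the first observation, $B_I,B_1,\dots,B_{t-1},B_F$ gives an anchored lift of $\omega$, a contradiction. □

**Lemma 8.** *If $\mathcal A$ rejects a nonempty word, then $L(S)\ne L(T)$.*

*Proof.* Let $e_l$ and $e_r$ be the first edges of the two yards. In $S_0$, walk along $e_l$ to $l_3$, then through $x_0,\dots,x_t$ by shortest paths, and finally along $e_r$. Let $\alpha$ be the sequence of labels on this walk. Then $code(\alpha)\in L(S)$.

If $code(\alpha)\in L(T)$, Lemma 6 gives a partial walk in $T_0$. By (1), each edge with name $x$ has been replaced by an edge of $M(x)$. Thus this walk starts along $e_l$ from top to bottom, and ends along $e_r$ from bottom to top. The part between these edges contradicts Lemma 7. □

For the converse we must handle all partial walks, including those that turn around inside a chain $Z_A$.

**Lemma 9.** *If $\mathcal A$ accepts all nonempty words of length at most $\ell+2|S|$, then every string of $L(S)$ of length at most $\ell$ lies in $L(T)$.*

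*Proof.* We begin with a claim about regions.

**Claim.** Let $K\subseteq M(x)$ be a path with $1\le|K|\le 2d(x)$, and let $u,u'$ be bottom vertices of $K$, possibly equal. For distinct leaves $j,j'$ of $R(x)$, there is a homomorphism $R^*(x)\to T$ with $j\mapsto u$ and $j'\mapsto u'$.

Indeed, the path from $j$ to $j'$ has even length at least $2d(x)$. Map it to a partial walk from $u$ to $u'$ in $K$, padded by going back and forth. If $R(x)$ has a third leg, map it back and forth on one edge of $K$. By (1) and (2), this map of $R(x)$ yields the required homomorphism.

Every car of $x$ has at most $2d(x)$ edges, so the Claim applies to cars.

Now take a partial walk in $S$ of length at most $\ell$. Add at most $2|S|$ steps so that it starts and ends at $l_3$. Cut it at all visits to $l_3$ and $r_3$. It suffices to realize each piece in $T$ with the same endpoints.

Apply the Claim to $y$ and the edge of $R(z)\subseteq M(y)$ at the junction of $z$ and $y$. This gives a homomorphism $T\cup R^*(y)\to T$ that fixes $T$. It handles all pieces contained in $T\cup R^*(y)$.

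Any other piece avoids the edges of the yards and crosses $R^*(y)$. Count $l_3$ and $r_3$ as junctions, and list the junctions $j_0,\dots,j_p$ visited by the piece, removing consecutive repetitions. The piece consists of parts of two kinds:

- a *passage* from $j_{i-1}$ to $j_i$ inside one $R^*(v_i)$, for each $1\le i\le p$;
- *loops* at the junctions $j_i$ with $0<i<p$, each inside one of the two regions at $j_i$.

For $0<i<p$, use (A) to choose one of the two stages at $j_i$, say $v_i'$, that is $\preceq$ the other. Put $v_0'=j_0$ and $v_p'=j_p$. In the sequence
$$v_0',v_1,v_1',\dots,v_p,v_p',$$
consecutive stages are equal or adjacent, and $y$ occurs. Its image in $C$, without consecutive repetitions, is a partial walk through $a_0$ of length at most $2p\le\ell+2|S|$. By Lemma 4(b), it has an anchored lift. Write the corresponding blocks as $B_0',B_1,B_1',\dots,B_p,B_p'$.

We have $v_{i-1}',v_i'\preceq v_i$. Hence the cars of $B_{i-1}'$ and $B_i'$ both lie in the car of $B_i$. Choose a bottom vertex $u_i$ on the car of $B_i'$. Since the lift is anchored, we can take $u_0=j_0$ and $u_p=j_p$.

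The Claim, applied to the car of $B_i$, realizes the $i$th passage from $u_{i-1}$ to $u_i$. An edge at $u_i$ of the car of $B_i'$ lies in $M(x)$ for both stages $x$ at $j_i$. The Claim, applied to this edge, realizes each loop at $j_i$ from $u_i$ to $u_i$. These realizations concatenate to realize the piece. □

*Proof of Theorem 2.* Since $T\subseteq S$, Lemmas 8 and 9 show that $L(S)=L(T)$ if and only if $\mathcal A$ accepts all nonempty words. Acceptance of the empty word by the original NFA is easily checked separately. Proposition 1 gives both hardness and membership in PSPACE. □

*Proof of Theorem 3.* We use a standard binary counter. Its states and letters are $1,\dots,k$, and all states are initial and final. Letter $i$ sends each state $j<i$ to all states, sends $i$ to all states below $i$, and fixes each $j>i$.

Give a set $P$ of states the value $\sum_{j\in P}2^{j-1}$. Every letter lowers the value by at most one, and for nonempty $P$ the letter $\min P$ lowers it by exactly one. Hence the shortest rejected word has length $2^k-1$.

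Apply the construction, and let $n=|S|$. Then $k\le n\le k^{O(1)}$. By Lemma 8, $L(S)\ne L(T)$. By Lemma 9, the two sets agree on all strings of length at most $2^k-2-2n$. For a suitable $c>0$ and all large $k$, this is at least $2^{n^c}$. □

## 5. Smallest Tree with the Same Scenes

An inferred tree may have scenes that the original tree does not have, as in Example 1. We now consider inference in which this is forbidden.

**Definition.** Let $\Gamma$ be a class of trees.

**STSS**($\Gamma$) (Smallest Tree with the Same Scenes)
INSTANCE: A tree $S\in\Gamma$.
PROBLEM: Find a tree $G$ with $L(G)=L(S)$ and $|G|$ minimum.

For a linear chain $S$ this takes polynomial time. By Theorem 1, every feasible $G$ satisfies $S\to G\to S$. The image of $G$ in $S$ is then feasible and no larger than $G$. So it suffices to find a shortest subchain $S'$ with $S\to S'$.

**Theorem 4.** *For every fixed $0<\varepsilon<1$, it is PSPACE-hard to approximate the optimum of* **STSS**($\Gamma_{\rm tri}$) *within a factor $n^{1-\varepsilon}$, where $n=|S|$. This remains true if $G$ may be an arbitrary graph.*

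*Proof.* Let $n_0$ be the size of $S$ in Section 4. Repeat the construction with $d(y)=d=n_0^{\lceil3/\varepsilon\rceil}$. This leaves $T$ unchanged, takes polynomial time, and gives $n\le dn_0$. If $\mathcal A$ accepts all nonempty words, then $T$ is feasible and the optimum is at most $n_0$.

Suppose that $\mathcal A$ rejects a nonempty word. We show that every graph $G$ with $L(G)=L(S)$ has at least $d$ edges. Assume otherwise. Then $G$ has fewer than $2d$ nonisolated vertices.

Take the sequence $\alpha$ from Lemma 8 and a realization of $code(\alpha)$ in $G$. Each visit to $y$ contributes a run of $4d$ labels $\{y\}$ to $\alpha$. This run contributes $u^{2d}$ to the string, where $u$ is read by going up and down $Z_{\{y\}}$. Two of the vertices reached after $u,u^2,\dots,u^{2d}$ coincide, and we remove the part between them. Doing this for every run gives a sequence $\alpha'$ in which each of these runs has positive even length less than $4d$, and
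$$code(\alpha')\in L(G)=L(S).$$

Lemma 6 gives a corresponding partial walk in $S_0$. It starts with $e_l$ and ends with $e_r$, since only these edges have the respective names in their labels. Every edge of $R(y)$ has label $\{y\}$, while every label of $\alpha'$ outside the shortened runs contains another name. So the walk uses $R(y)$ only during these runs. It cannot cross $R(y)$, which has $4d$ edges, and therefore stays in $T_0\cup R(y)$.

Fold $R(y)$ onto the edge of $R(z)\subseteq M(y)$ at the junction of $z$ and $y$, and remove the first and last steps of the walk. By (1), the result is a partial walk in $T_0$ of the kind excluded by Lemma 7. This contradiction shows that $|G|\ge d$.

The ratio between the two cases is at least $d/n_0$. Since $(dn_0)^\varepsilon>n_0^2$, this exceeds $(dn_0)^{1-\varepsilon}\ge n^{1-\varepsilon}$. □

## 6. Concluding Remarks

Comparing trees by their partial walks takes polynomial time with two leaves and is PSPACE-complete with three. The second color is also necessary, since all trees over one color have the same scenes.

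For trees with at most $n$ edges and different scenes, the subset construction gives a distinguishing string of length $2^{O(n)}$. Theorem 3 gives a lower bound of $2^{n^c}$, and we have not tried to optimize $c$. We do not know whether tripods can require length $2^{\Omega(n)}$.
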